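# The Sharp Price of Deterministic Implementation When the Prior Has Small Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under an atomless prior, deterministic signals generate every feasible distribution of posterior means. We determine how much of this equivalence survives for priors on $[0,1]$ whose atoms have mass at most $\varepsilon$. Every mean-preserving contraction lies within Wasserstein distance $O(\varepsilon^{2/3})$ of a deterministically implementable distribution, whatever the locations and masses of the atoms. The exponent is optimal in the worst case. Under nondegeneracy conditions, $\varepsilon^{2/3}$ is also the worst-case order of the loss in buyer-optimal learning, and in robust persuasion with a uniform optimal target. By comparison, linear objectives with Lipschitz payoffs lose $O(\varepsilon)$, while state-dependent Lipschitz payoffs can lose order $\varepsilon^{1/2}$.

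## 1 Introduction

A designer who controls information about a one-dimensional state often solves

$$\max_G V(G)\qquad\text{subject to}\qquad G\in \mathrm{MPC}(F). \tag{1}$$

Here $F$ is the prior, and its mean-preserving contractions $G$ are the feasible distributions of posterior means. Building on Nutz, Wang and Zhang (2024), Sun (2026) shows that a partition of the state space implements each such $G$ when $F$ is atomless. A two-state example in that paper shows that atoms can destroy this equivalence.

Atoms are present whenever the states are the members of a finite population, such as students to be graded or products to be rated. We ask how much a designer who cannot randomize loses when each atom has probability at most $\varepsilon$.

For priors on $[0,1]$, we show that the worst-case Wasserstein distance from a feasible distribution to the deterministically implementable ones is of order exactly $\varepsilon^{2/3}$. This is smaller than direct rounding suggests. Coarsening the target to a grid of mesh $t$ costs $t$, and rounding at each grid point costs another $\varepsilon/t$ in total, which leads to $\varepsilon^{1/2}$. That rate is in fact unavoidable for some payoffs that depend on the state. The faster rate uses the freedom, available in (1), to change which states generate which posterior means.

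The construction has two ingredients. We first split the prior and the target into blocks whose widths decay harmonically. We then show that a sufficiently heavy block contains a set of whole atoms whose mean lies just below a target point. Removing such sets at increasing tolerances produces the partition.

Outside a small tail, all the errors have the same sign. This lets us treat the two applications in Sun (2026), whose objectives are not Wasserstein-Lipschitz. Under nondegeneracy conditions stated in Section 5, the worst-case loss in each is of order $\varepsilon^{2/3}$.

**Related literature.** Nutz, Wang and Zhang (2024, Theorem 2.1) allow atoms, but their coupling randomizes on them. Ali, Kleiner and Zhang (2024) extend their analysis of disclosure games to finite priors with small atoms. Chen et al. (2025) and Bacchiocchi, Cesari and Colomboni (2026) measure the loss from a different restriction, to monotone partitions of an atomless prior.

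The closest quantitative work concerns forecast calibration. For $n$ equally weighted binary outcomes, Qiao and Zheng (2024) round randomized calibrated forecasts to deterministic ones at average cost $O(n^{-1/2})$. Wang and Yang (2026) study the sharp size of this gap. In that setting cells are integer vectors, and we claim no novelty for the exponent there. In particular, our lower bound uses the classical count of fractions behind Jarník (1926).

Our main contribution is the upper bound for arbitrary real states and unequal masses, where there is no lattice. Its key step replaces the fact that an interval of length $t$ typically contains a fraction with denominator of order $t^{-1/2}$ (Kruyswijk and Meijer 1977). Proposition 2 shows that calibration-style rounding cannot achieve the rate $\varepsilon^{2/3}$ for real states. Our blocks are formed from the nearest available states, as in the shadows of Beiglböck and Juillet (2016).

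Section 2 states the main results and proves the lower bound. Section 3 gives the construction. Section 4 considers linear and state-dependent objectives, Section 5 contains the applications, and Section 6 concludes. The remaining proofs are in Appendix A.

## 2 Approximate feasible-set equivalence

The state $X\in[0,1]$ has cdf $F$ and mean $\pi$. For $\varepsilon\in(0,1]$, call $F$ *$\varepsilon$-fine* if no point has probability above $\varepsilon$. We identify a cdf with its measure. For a finite measure $\mu$, write $|\mu|$ for its mass and $\bar\mu$ for its mean, and put

$$I_\mu(z)=\int(z-x)_+\,d\mu(x),\qquad C_\mu(z)=\int(x-z)_+\,d\mu(x).$$

We write $\mu\le_{cx}\nu$ if the measures have equal masses and means and $C_\mu\le C_\nu$, or equivalently $I_\mu\le I_\nu$. This holds exactly when they admit a martingale coupling (Strassen 1965, Theorem 8).

Let $\mathrm{MPC}(F)=\{G:G\le_{cx}F\}$. Let $\mathrm{DET}(F)$ be the set of laws of $T(X)$, over Borel maps $T$ with $\mathbb E[X\mid T(X)]=T(X)$. The level sets of $T$ are its *cells*. The Wasserstein distance is $W(G,H)=\int_0^1|G-H|$. Throughout, $K=10^6$; we have not tried to optimize constants.

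**Theorem 1 (Sharp rate).** *There is an absolute constant $c>0$ such that the following hold for every $\varepsilon\in(0,1]$.*

1. *If $F$ is $\varepsilon$-fine and $G\in\mathrm{MPC}(F)$, some $H\in\mathrm{DET}(F)\cap\mathrm{MPC}(G)$ satisfies $W(G,H)\le2K\varepsilon^{2/3}$.*
2. *There are an $\varepsilon$-fine $F$ and a $G\in\mathrm{MPC}(F)$ such that $W(G,H)\ge c\,\varepsilon^{2/3}$ for all $H\in\mathrm{DET}(F)$.*

The upper bound follows from a stronger statement, proved in Section 3.

**Theorem 2 (One-sided implementation).** *Let $F$ be $\varepsilon$-fine and $G\in\mathrm{MPC}(F)$. Let $z_0\in[0,1]$ satisfy $I_G(z_0)\ge K\varepsilon^{2/3}$. Then some finitely supported $H\in\mathrm{DET}(F)\cap\mathrm{MPC}(G)$ has exactly one support point in $[0,z_0]$ and satisfies*

$$H(z)\ge G(z)\qquad\text{for all }z\ge z_0.$$

For the lower bound, let $n\ge20$ be divisible by four. Let $F_n$ be uniform on $n$ distinct points, of which $3n/4$ lie in $[0,n^{-2}]$ and $n/4$ lie in $[1-n^{-2},1]$. Choose them so that one point is $0$ and the mean is $1/4$.

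**Lemma 1.** *Let $J\subseteq[0,1]$ be an interval of length $1/4$, and let $\Phi$ have slope at least $\gamma>0$ on $J$. Every $H\in\mathrm{DET}(F_n)$ satisfies*

$$\int_J|H-\Phi|\ge\frac{\gamma}{1024}\,n^{-2/3}.$$

*Proof.* A cell with $q$ states has mean within $n^{-2}$ of a fraction with denominator $q$. At most $n^{2/3}$ cells have $q>n^{1/3}$, and at most $2n^{2/3}$ fractions in $[0,1]$ have denominator at most $n^{1/3}$. So the support of $H$ is covered by at most $3n^{2/3}$ intervals of length $2n^{-2}$.

Deleting these from $J$ leaves at most $4n^{2/3}$ intervals, of total length at least $1/8$, on each of which $H$ is constant. Such an interval of length $d$ contributes at least $\gamma d^2/4$. The Cauchy–Schwarz inequality gives the bound. ∎

*Proof of Theorem 1.* For part 1, if $I_G(1)<K\varepsilon^{2/3}$, take $H=\delta_\pi$, for which $W(G,H)=2I_G(\pi)$. Otherwise apply Theorem 2 with $I_G(z_0)=K\varepsilon^{2/3}$, and let $r$ be the lowest support point of $H$. Then $H=0$ below $r$ and $H\ge G$ from $r$ on. Since the means agree, $W(G,H)=2I_G(r)\le2I_G(z_0)$.

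For part 2, take $F_n$ with $n=20\lceil1/\varepsilon\rceil$, and let $G$ be uniform on $[0,1/2]$. On this interval $I_G(z)=z^2$. For $z\le1/n$ we have $I_{F_n}(z)\ge z/n\ge z^2$. For $1/n\le z\le1/2$ we have $I_{F_n}(z)\ge\frac34(z-n^{-2})\ge z^2$. Above $1/2$, $I_G(z)=z-\frac14\le I_{F_n}(z)$. Hence $G\in\mathrm{MPC}(F_n)$, and Lemma 1 applies with $\Phi=G$ and $J=[0,1/4]$. ∎

**Implication of Theorem 1.** If $V$ is 1-Lipschitz with respect to $W$, determinism lowers the value of (1) by at most $2K\varepsilon^{2/3}$. The concave objective $V=-W(\cdot,G)$, with $F$ and $G$ as in part 2, attains this order.

## 3 How to approximate a target with a partition?

We first reduce the prior to finitely many pieces of comparable mass. Cut $[0,1]$ from left to right, closing an interval as soon as its probability reaches $\varepsilon$. Attach the final remainder to the last interval. Each interval then has probability $w\in[\varepsilon,3\varepsilon]$.

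Represent such an interval by the *item* $w\delta_x$, where $x$ is its conditional mean. We identify a set $B$ of items with their sum. Pooling them gives a cell with probability $|B|$ and posterior mean $\bar B$. The sum $\nu_0$ of all items satisfies

$$C_{\nu_0}\ge C_F-3\varepsilon, \tag{2}$$

because $(x-z)_+$ is affine on every interval other than the one containing $z$.

### 3.1 Decomposition into blocks

A *block* is a pair $(\mu,L+R)$ of nonzero, finitely supported measures with equal masses and means, such that $L$ lies strictly to the left of $\operatorname{supp}\mu$ and $R$ strictly to its right. Its *width* is the diameter of $\operatorname{supp}(L+R)$.

Every block satisfies $\mu\le_{cx}L+R$. Indeed, $C_{L+R}-C_\mu$ is nonnegative outside the gap between $L$ and $R$, and concave on that gap.

**Lemma 2.** *Let $\mu\le_{cx}\nu$ have finite, disjoint supports in $[0,1]$. Then $(\mu,\nu)$ is a finite sum of blocks, indexed by distinct positive integers, such that block $k$ has width at most $2/k$.*

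*Proof.* See Appendix A.1. ∎

### 3.2 Pooling within a block

A block may contain fractions of items. The next lemma extracts a cell made of whole items and keeps the rest of the target attainable.

**Lemma 3.** *Let $\nu$ be a set of items, and let $(\mu,L+R)$ be a block of width $\ell$ with $L+R\le\nu$. Suppose $\mu$ is supported on a grid of mesh $t$, at distance at least $t$ from $\operatorname{supp}(L+R)$. If*

$$|\mu|>900\,\varepsilon(\ell/t)^{3/2},$$

*then there are $s\in\operatorname{supp}\mu$ and a nonempty set $B$ of items of $\nu$ such that*

$$|B|\le\mu(\{s\}),\qquad \bar B\in[s-t,s], \tag{3}$$

$$C_{\mu-|B|\delta_s}\le C_{L+R}-C_B. \tag{4}$$

*Proof.* See Appendix A.2. ∎

The exponent $3/2$ determines the rate. Matching one given grid point can require a cell of mass of order $\varepsilon\ell/t$. Lemma 3 shows that order $\varepsilon\sqrt{\ell/t}$ per grid point suffices on average.

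### 3.3 The construction

*Proof of Theorem 2.* Let $M\sim G$. We start from the law of $\max\{M,z_0\}$ and move its mass downward, never below $z_0$. At each stage it consists of three parts:

- *parked* mass $m$ at $z_0$, initially $G(z_0)>0$;
- an *open* part $\mu$ on $(z_0,1]$;
- an atom $|B|\delta_{\bar B}$ for each cell $B$ already formed.

Let $\nu$ be the set of unused items. Define the *cost* as the total decrease in the first moment so far. Since $\mathbb E\max\{M,z_0\}=\pi+I_G(z_0)$, we always have

$$|\nu|-|\mu|=m,\qquad \int(z_0-x)\,d(\nu-\mu)=I_G(z_0)-\text{cost}. \tag{5}$$

We will maintain the inequality

$$C_\mu\le C_\nu. \tag{6}$$

Put $r=m^{-1}\int x\,d(\nu-\mu)$. While the cost is below $I_G(z_0)$, (5) gives $r<z_0$, and (6) implies

$$\mu+m\delta_r\le_{cx}\nu. \tag{7}$$

To see this, note that the masses and means agree. For $z\ge r$ the required inequality is (6). For $z<r$, we have $C_{\mu+m\delta_r}(z)=\int(x-z)\,d\nu\le C_\nu(z)$.

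*Initialization.* Let $z_1=\min\{z\ge z_0:C_G(z)\le3\varepsilon\}$. Move all mass above $z_1$ down to $z_1$, parking it if $z_1=z_0$. This costs at most $3\varepsilon$. Afterwards $C_\mu\le(C_G-3\varepsilon)_+$, so (2) gives (6).

*A round with tolerance $t\le1$* consists of three steps.

1. While some unused item $w\delta_x$ has $x\ge z_0$ and $\mu([x,x+3t])\ge w$, make it a cell. Match it with open mass $w$ moved down from this interval.
2. Move all open mass down to the grid $z_0+t\mathbb Z$, by an amount in $[t,2t)$. Mass that would reach or pass $z_0$ is parked at $z_0$. Call a grid point *active* if its distance from every unused item is now at least $t$.
3. While possible, choose an active $s$ and a nonempty set $B$ of unused items satisfying (3), such that removing $B$ from $\nu$ and $|B|\delta_s$ from $\mu$ preserves (6). Make $B$ a cell and move this mass down to $\bar B$.

Step 1 reduces $C_\mu$ at least as much as $C_\nu$, and step 2 reduces only $C_\mu$. So (6) is preserved. The loops terminate because there are finitely many items. No mass moves more than $3t$, so the round costs at most $3t$ times the open mass at its start.

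We claim that, if the total cost at the end of the round is below $I_G(z_0)$, then

$$|\mu|\le7000\,\varepsilon t^{-3/2}. \tag{8}$$

Mass at inactive points came from intervals $[x,x+3t]$, where $x\ge z_0$ is the location of an item left unused by step 1. Each such interval had open mass below $3\varepsilon$. A minimal subfamily with the same union covers each point at most twice, so it has at most $2(1+3t)/(3t)\le3/t$ members. The inactive mass is therefore at most $9\varepsilon/t$.

Let $\mu^a$ be the remaining mass at active points. A martingale coupling for (7) sends it to some $\nu^a\le\nu$ with

$$\mu^a\le_{cx}\nu^a,\qquad C_{\mu-\mu^a}\le C_{\nu-\nu^a}.$$

Decompose $(\mu^a,\nu^a)$ into blocks $(\mu_k,\nu_k)$ by Lemma 2. Each satisfies $C_{\mu-\mu_k}\le C_{\nu-\nu_k}$. If one of them exceeded the mass threshold in Lemma 3, adding this inequality to (4) would show that step 3 could continue. Hence

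$$|\mu^a|\le900\,\varepsilon t^{-3/2}\sum_{k\ge1}(2/k)^{3/2}\le6700\,\varepsilon t^{-3/2}.$$

This proves (8).

*Combining the rounds.* Choose an integer $j_0\ge0$ with $\varepsilon^{2/3}/2<2^{-j_0}\le\varepsilon^{2/3}$. Run rounds with $t=2^{-j_0},2^{-j_0+1},\dots,1$. The cost of each round after the first is controlled by (8) for the preceding round. By induction, the total cost never exceeds

$$3\varepsilon+3\varepsilon^{2/3}+42000\,\varepsilon\sum_{j=1}^{j_0}2^{j/2}<K\varepsilon^{2/3}\le I_G(z_0),$$

and (8) holds after every round.

The last round parks all remaining open mass. Pool the unused items together with any cells whose mean is $z_0$. By (5), this cell has mean below $z_0$. All other cells have means above $z_0$. Let $H$ be the resulting distribution of posterior means.

On $[z_0,1]$, $H$ equals the cdf obtained by our downward moves, so $H\ge G$ there. It follows that $H-G$ is nonpositive below the lowest support point of $H$ and nonnegative from that point on. As the means agree, $H\in\mathrm{MPC}(G)$. ∎

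## 4 Linear and state-dependent objectives

The *loss* of a design problem is its supremum over all experiments minus its supremum over deterministic ones. Write $M$ for the posterior mean. In linear persuasion the loss is much smaller than in Theorem 1.

**Proposition 1.** *If $F$ is $\varepsilon$-fine and $u$ is 1-Lipschitz, the loss for the objective $\mathbb E\,u(M)$ is at most $8\varepsilon$.*

*Proof.* See Appendix A.3. ∎

If the designer cares which state receives which posterior mean, the loss can be much larger.

**Proposition 2.** *For every even $k\ge8$, there are a prior with $2k^2$ equally likely states and a 2-Lipschitz function $\varphi$ such that the loss for the objective $-\mathbb E|M-\varphi(X)|$ is at least $1/(1280k)$.*

*Proof.* See Appendix A.4. ∎

Here $\varepsilon=1/(2k^2)$, so the loss is at least of order $\varepsilon^{1/2}$. Thus Theorem 1 does not extend from the law of $M$ to the joint law of $(X,M)$.

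## 5 Applications

### 5.1 Buyer-optimal learning

In Roesler and Szentes (2017), a seller facing the posterior-mean distribution $G$ earns

$$\Pi(G)=\max_q q\,[1-G(q^-)].$$

The buyer obtains $C_G(q)$, where $q$ is the lowest optimal price. Put $p=\inf_{G\in\mathrm{MPC}(F)}\Pi(G)$. No experiment gives the buyer more than $\pi-p$, and a truncated equal-revenue distribution attains this value.

**Proposition 3.** *For each $\kappa>0$ there is a constant $A_\kappa$ with the following property. If $F$ is $\varepsilon$-fine, $\pi-p\ge\kappa$ and $I_F(p)\ge\kappa$, then the buyer's loss is at most $A_\kappa\varepsilon^{2/3}$.*

*For all large $n$, the prior $F_n$ meets these conditions with $\varepsilon=1/n$ and $\kappa=1/25$, and its loss is at least a positive constant times $n^{-2/3}$.*

*Proof.* See Appendix A.5. ∎

### 5.2 Robust persuasion

In Sapiro-Gheiler (2024), a receiver accepts when the posterior mean strictly exceeds a private cutoff in $[0,1]$. The sender knows only the mean cutoff $r^*$. The sender's objective is

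$$V(H)=\inf_{\rho:\ \bar\rho=r^*}\int(1-H)\,d\rho,$$

where $\rho$ ranges over probability measures on $[0,1]$. We consider the regime used by Sun (2026), in which a uniform target is optimal.

**Proposition 4.** *Let $F$ be $\varepsilon$-fine and $0<r^*\le\pi$. Suppose the uniform distribution on $[0,2\pi]$ belongs to $\mathrm{MPC}(F)$ and $C_F(2\pi)\ge\kappa>0$. Then the sender's loss is at most $K\varepsilon^{2/3}/\kappa$.*

*The prior $F_n$ with $r^*=1/8$ meets these conditions with $\varepsilon=1/n$ and $\kappa=1/10$, and its loss is at least a positive constant times $n^{-2/3}$.*

*Proof.* See Appendix A.6. ∎

## 6 Conclusion

For priors on $[0,1]$ with atoms of mass at most $\varepsilon$, feasible-set equivalence holds up to a Wasserstein error of order $\varepsilon^{2/3}$, and no better uniform rate is possible. Under the conditions of Section 5, the same rate governs buyer-optimal learning and robust persuasion. Our lower bounds at this rate use priors concentrated near two values, so particular priors may admit better approximations. We have not addressed unbounded or multidimensional states.

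## Appendix A Omitted proofs

### A.1 Proof of Lemma 2

List the points of both supports in increasing order. A *run* is a maximal string of consecutive points belonging to the same measure. By convex order, the first and last runs belong to $\nu$.

Suppose $\mu$ has $k$ runs. Each of them, together with its two neighboring runs, spans an interval. These $k$ intervals cover each point at most twice, so one has length at most $2/k$. Let $L^0,\mu^0,R^0$ be the measures on its three runs.

For $h>0$, take the uppermost part $L$ of $L^0$ and the lowermost part $R$ of $R^0$ such that

$$\int(\bar\mu^0-x)\,dL=\int(x-\bar\mu^0)\,dR=h.$$

Increase $h$ until $L=L^0$, $R=R^0$, or $|L|+|R|=|\mu^0|$. With $\lambda=(|L|+|R|)/|\mu^0|$, the pair $(\lambda\mu^0,L+R)$ is a block of width at most $2/k$.

Let $[\alpha,\beta]$ be the convex hull of $\operatorname{supp}(L+R)$. Outside $(\alpha,\beta)$, the function $C_{\nu-L-R}-C_{\mu-\lambda\mu^0}$ equals $C_\nu-C_\mu\ge0$. It is concave on $[\alpha,\beta]$, because $\nu-L-R$ has no mass in the interior. Hence the remaining measures are again in convex order.

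At least one whole run has disappeared. The total number of runs was $2k+1$, so the remaining target has fewer than $k$ runs. Induction completes the proof. ∎

### A.2 Proof of Lemma 3

Put $a=\max\operatorname{supp}L$, $b=\min\operatorname{supp}R$ and $N=\ell/t\ge2$. The support of $\mu$ has at most $N$ points. Equality of masses and means gives

$$|L|=\int\frac{\bar R-s}{\bar R-\bar L}\,d\mu(s),\qquad |R|=\int\frac{s-\bar L}{\bar R-\bar L}\,d\mu(s). \tag{9}$$

Call a nonempty set of items $B=B_L+B_R$ *admissible* if $B_L$ lies in $\operatorname{supp}L$, $B_R$ lies in $\operatorname{supp}R$, $I_{B_L}\le I_L$ and $C_{B_R}\le C_R$. Nonempty subsets of admissible sets are admissible.

For admissible $B$, (3) implies (4). Indeed, let $D=C_{L+R}-C_B-C_{\mu-|B|\delta_s}$. On $[b,\infty)$ we have $D=C_R-C_{B_R}\ge0$. On $(-\infty,a]$ we have

$$D=I_L-I_{B_L}+|B|(s-\bar B)\ge0.$$

On $[a,b]$, $D$ is concave and hence also nonnegative.

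We therefore **assume that no admissible set satisfies (3) for any $s$**, and deduce that $|\mu|\le900\varepsilon N^{3/2}$.

We use the following rounding. Given $\rho\le\nu$, scan the items in its support from left to right. Select an item whenever the cumulative selected mass stays at most the cumulative mass of $\rho$. The selected set $\rho^-$ satisfies

$$0\le(\rho-\rho^-)((-\infty,z])\le3\varepsilon\qquad\text{for all }z. \tag{10}$$

This holds because selecting an item cannot increase the deficit, and after a rejection the deficit is below the item's mass. Define $\rho^+$ symmetrically, scanning from the right. For $\alpha,\beta\in[0,1]$, the set $(\alpha L)^-+(\beta R)^+$ is admissible if it is nonempty.

**Claim 1.** *Every point has $\mu$-mass below $18\varepsilon N$.*

*Proof.* Suppose $m=\mu(\{s\})\ge18\varepsilon N$, and put $y=s-t/2$. Choose $\alpha,\beta\ge0$ so that $\alpha L+\beta R$ has mass $m/2$ and mean $y$. Since $\bar R-y\le\frac32(\bar R-s)$ and $y-\bar L\le s-\bar L$, (9) gives $\alpha,\beta\le1$.

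Let $B_L=(\alpha L)^-$, $B_R=(\beta R)^+$ and $B=B_L+B_R$. Then

$$m\ge|B|\ge m/2-6\varepsilon\ge6\varepsilon N.$$

By (10) and its mirror image, both $I_{\alpha L}(y)-I_{B_L}(y)$ and $C_{\beta R}(y)-C_{B_R}(y)$ lie in $[0,3\varepsilon\ell]$. Since $I_{\alpha L}(y)=C_{\beta R}(y)$, we obtain $|\int(x-y)\,dB|\le3\varepsilon\ell$. Thus $|\bar B-y|\le t/2$ and (3) holds, a contradiction. ∎

**Claim 2.** *If $k\ge\sqrt N$ points each have $\mu$-mass at least $m>0$, then $m\le438\,\varepsilon N/\sqrt k$.*

*Proof.* Put $n=\lfloor m/(6\varepsilon)\rfloor$. Since $k\le N$, it suffices to show that $n\le72N/\sqrt k$. We may therefore assume $n>9N/k$.

In increasing order, the distances from the $k$ points to $\bar R$ are at least $t,2t,\dots,kt$. The same holds for $\bar L$. By (9),

$$|L|,|R|\ge mk^2/(2N)\ge m/2.$$

So $L^-$ and $R^+$ each contain at least $n-1$ items. Fix a list of $n-1$ items from each. Every nonempty set of listed items is admissible and has mass at most $m$.

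For $0\le i,j<n$, let $P_{ij}$ consist of the first $i$ left items and the first $j$ right items. For each of the $k$ points $s$, put $y_s=s-t/2$ and

$$f_s(i,j)=\int(x-y_s)\,dP_{ij}.$$

Call two distinct index pairs *$s$-partners* if their values of $f_s$ differ by at most $9\varepsilon\ell/n$. We count in two ways the triples $(s,i,j)$ for which $(i,j)$ has an $s$-partner.

*Lower count.* For fixed $s$, the $n^2$ values of $f_s$ lie in an interval of length $3\varepsilon n\ell$. Split it into $\lceil n^2/3\rceil\le n^2/2$ equal pieces. At most $n^2/2$ index pairs are alone in their piece, and all the others have a partner. So there are at least $kn^2/2$ triples.

*Upper count.* If $i<i'$ and $j>j'$, then

$$f_s(i,j)-f_s(i',j')\ge\varepsilon(y_s-a)+\varepsilon(b-y_s)\ge\varepsilon kt>9\varepsilon\ell/n.$$

Partners are therefore ordered coordinatewise. Their difference is a set $B$ of $q=|i-i'|+|j-j'|$ listed items. As $|B|\ge q\varepsilon$, we have

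$$\frac t2<|\bar B-y_s|\le\frac{9\ell}{nq},$$

where the first inequality holds because (3) fails. In particular, $q<18N/n$.

Fix $(i,j)$. For each such $q$, at most $2(q+1)\le4q$ index pairs at distance $q$ are ordered relative to $(i,j)$. Each determines $\bar B$, independently of $s$. It can therefore be an $s$-partner for at most

$$\frac{18N}{nq}+1\le\frac{36N}{nq}$$

grid points $s$. Summing over $q$ and $(i,j)$ gives at most

$$n^2\cdot\frac{18N}{n}\cdot\frac{144N}{n}=2592N^2$$

triples. Comparing the counts gives $n\le72N/\sqrt k$. ∎

Order the atoms of $\mu$ by decreasing mass. Apply Claim 1 to ranks below $\sqrt N$ and Claim 2 to the rest:

$$|\mu|\le18\varepsilon N^{3/2}+438\varepsilon N\sum_{k\le N}k^{-1/2}\le894\,\varepsilon N^{3/2}.\qquad∎$$

### A.3 Proof of Proposition 1

We use the following result of Kleiner, Moldovanu and Strack (2021) and Arieli et al. (2023). For continuous $u$ and a prior with positive density on $[0,1]$, some optimal experiment reveals the state outside countably many disjoint open intervals. It splits each of these intervals into at most two cells, a subinterval and its complement.

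Write $X=Q(U)$, with $U$ uniform and $Q$ the quantile function. Given $\eta>0$, choose an increasing piecewise linear bijection $\tilde Q$ of $[0,1]$ with $\|Q-\tilde Q\|_1\le\eta$. For any experiment about $U$, the posterior means of $Q(U)$ and $\tilde Q(U)$ differ by at most $\eta$ in $L^1$. Hence some partition of $U$ with the structure above is within $2\eta$ of optimal for $X$.

Each atom of $X$ corresponds to an interval of $U$ of length at most $\varepsilon$. For each pooling interval $P$, remove from $P$ and reveal the states of any atom whose interval has an endpoint of $P$, or of its subinterval, in its interior. This removes mass at most $4\varepsilon$ from $P$. No pooled cell now splits an atom, so the posterior mean is a function of $X$.

Let $d_P$ be the oscillation of $Q$ on $P$. Revealing mass $w$ from a cell in $P$ changes the posterior mean in $L^1$ by at most $wd_P$ on that mass, and by at most $wd_P$ on the rest of the cell. Since $\sum_Pd_P\le1$, the payoff falls by at most $8\varepsilon$. Let $\eta\to0$. ∎

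### A.4 Proof of Proposition 2

Put $\eta=1/(64k)$. For $1\le i,j\le k$, let

$$\theta_{ji}=\frac38+\frac{2(j-1)k+i}{8k^2}.$$

The states are $\theta_{ji}\pm3/8$, and at both we set $\varphi=\theta_{ji}+(-1)^j\eta$. Call the $2k$ states with a given $j$ a *cluster*. Between different clusters, $\theta$ differs by at least $8\eta$ and $\varphi$ by at least $6\eta$. Linear interpolation gives a 2-Lipschitz extension of $\varphi$.

*A random experiment.* Define $\lambda$ by $\frac38\cdot\frac{\lambda}{2-\lambda}=\eta$, so $\lambda\le16\eta/3$. For even $j$, pool $\theta_{ji}+3/8$ with a fraction $1-\lambda$ of $\theta_{ji}-3/8$. For odd $j$, reverse their roles. Each of these messages has posterior mean exactly $\varphi$.

For even $j$, pool the leftovers of $(j,i)$ and $(j-1,i)$. Their mean is within $9\eta$ of both values of $\varphi$. Leftovers have total probability $\lambda/2$, so $\mathbb E|M-\varphi(X)|\le24\eta^2$.

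*Deterministic experiments.* Consider a cell with $q$ states and mean $y$. Suppose the average of $|y-\varphi|$ over it is at most $\eta/10$. Two independent draws from the cell have $\mathbb E|\varphi-\varphi'|\le\eta/5$, so they come from different clusters with probability at most $1/30$. Some cluster therefore makes up at least $29/30$ of the cell.

It follows that $q\le3k$, and that the cell averages satisfy $0.9\eta\le|\bar\varphi-\bar\theta|\le\eta$. But $y-\bar\theta$ is an integer multiple of $3/(8q)\ge8\eta$. Hence $|y-\bar\varphi|\ge0.9\eta$, a contradiction.

The loss is thus at least $\eta/10-24\eta^2\ge\eta/20$. ∎

### A.5 Proof of Proposition 3

Write $e_q(s)=(1-q/s)_+$ and $J_q(z)=\int_0^ze_q$. Every $G$ satisfies $G\ge e_{\Pi(G)}$, so $J_p\le I_F$ on $[0,1]$.

Conversely, suppose $0<q\le\pi$ and $J_q\le I_F$ on $[0,1]$. The cdf equal to $e_q$ below $\tau$ and to one from $\tau$ on has mean $\tau-J_q(\tau)$. This equals $\pi$ for some $\tau\in[q,1]$. The resulting distribution is feasible, since its integrated cdf equals $z-\pi$ above $\tau$. It gives the buyer $\pi-q$. This is the Roesler–Szentes construction.

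**Upper bound.** Put $\eta=\varepsilon^{2/3}$. We may assume that $\varepsilon$ is sufficiently small in terms of $\kappa$.

The assumption $I_F(p)\ge\kappa$ gives $p\ge\kappa$ and $F(p-\kappa/2)\ge\kappa/2$. Set aside a lower interval of states $S\subseteq[0,p-\kappa/2]$ whose probability $\lambda$ satisfies

$$16K\eta/\kappa^2\le\lambda\le16K\eta/\kappa^2+\varepsilon.$$

The prior $F'$ conditional on $X\notin S$ is $2\varepsilon$-fine, has mean at least $\pi$, and satisfies $I_{F'}\ge I_F-\lambda$ on $[0,1]$.

Put $p'=p+4\lambda/\kappa\le p+\kappa/4$. We check that $J_{p'}\le I_{F'}$. For $p'\le z\le p+\kappa/2$, we have $J_{p'}(z)\le\kappa/2\le I_F(z)-\lambda$. For larger $z\le1$,

$$J_p(z)-J_{p'}(z)\ge(p'-p)(z-p')\ge\lambda.$$

So a truncation $G'$ of $e_{p'}$ belongs to $\mathrm{MPC}(F')$. Its truncation point is at least $\pi\ge p'+3\kappa/4$.

Define $d>0$ by $d^2/2=K(2\varepsilon)^{2/3}$, and let $z_0=p'+d$. On $[p',p'+2d]$ we have $s-p'\le G'(s)\le(s-p')/\kappa$. Thus Theorem 2 applies to $F'$, $G'$ and $z_0$. Let $H$ be the resulting distribution. Its lowest cell has conditional probability $m\ge d$ and mean $r\in[p',z_0]$. Moreover,

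$$m(r-p')\le md\le I_H(z_0+d)\le I_{G'}(z_0+d)\le2d^2/\kappa\le\lambda\kappa/2.$$

Adding all of $S$ to this cell would therefore bring its mean to $p'$ or below.

Split $S$ into intervals of probability at most $3\varepsilon$ and add them to the cell one at a time. Each lowers its mean by at most $3\varepsilon/((1-\lambda)d)\le\eta$. We can therefore stop at a mean $r'\in[p',p'+\eta]$. Reveal the rest of $S$.

The price $r'$ earns at least $(1-\lambda)p'$. At any higher price, only cells with means above $z_0$ buy. Since $H\ge G'$ on $[z_0,1]$, such a price earns at most $(1-\lambda)p'$. The lowest optimal price is thus at most $r'$. The buyer obtains at least $\pi-r'\ge\pi-p-4\lambda/\kappa-\eta$, as required.

**Lower bound.** Let $g(q)=q(1-\log q)=1-J_q(1)$. Define $p_0\approx0.068$ and $p_1$ in $(0,1)$ by

$$g(p_0)=1/4,\qquad g(p_1)=1/4+n^{-2}.$$

Then $p_1-p_0=O(n^{-2})$. On $[p_1,1]$, convexity and a check of the endpoints give $J_{p_1}(z)\le\frac34z-n^{-2}\le I_{F_n}(z)$. So the unrestricted value is at least $1/4-p_1$. Also $J_p(1)\le3/4$, so $p\in[p_0,p_1]$. This verifies the conditions with $\kappa=1/25$ for large $n$.

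Let $H\in\mathrm{DET}(F_n)$ and $q=\Pi(H)\in[p_0,1/4]$. On $[3/4,1]$, $e_q$ has slope at least $p_0$. Since $H\ge e_q$, Lemma 1 gives

$$g(q)-\frac14=\int_0^1(H-e_q)\ge\frac{p_0}{1024}\,n^{-2/3}.$$

As $g'\le3$ on $[p_0,1]$, $q-p_0$ is at least a positive constant times $n^{-2/3}$. The buyer obtains at most $1/4-q$, which proves the claim. ∎

### A.6 Proof of Proposition 4

Let $G$ be uniform on $[0,2\pi]$, and put $V^*=1-r^*/(2\pi)$. The cutoff distribution $(1-r^*/\pi)\delta_0+(r^*/\pi)G$ holds every feasible distribution to at most $V^*$. Since $1-G(z)\ge1-z/(2\pi)$, the target $G$ attains $V^*$.

**Upper bound.** Put $\lambda=K\varepsilon^{2/3}/\kappa$, which we may assume is below one. The distribution $G'=(1-\lambda)G+\lambda F$ is feasible, and $C_{G'}(2\pi)\ge K\varepsilon^{2/3}$. Theorem 2, applied to $1-X$, gives $H\in\mathrm{DET}(F)$ with $H\le G'$ on $[0,2\pi)$. Hence

$$1-H(z)\ge(1-\lambda)\Bigl(1-\frac z{2\pi}\Bigr)\qquad\text{for all }z\in[0,1],$$

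and $V(H)\ge(1-\lambda)V^*$.

**Lower bound.** For $F_n$, feasibility of $G$ was checked in Theorem 1. We have $C_{F_n}(1/2)\ge1/10$ and $V^*=3/4$. Let $H\in\mathrm{DET}(F_n)$; we may assume $V(H)\ge1/2$.

As a function of the mean cutoff, the infimum defining $V(H)$ is convex and lies below $1-H$. A supporting line at $1/8$ therefore gives

$$\alpha-\beta z\le1-H(z)\ \text{ on }[0,1],\qquad \alpha-\beta/8=V(H).$$

Evaluating at $0$ and $1$ gives $\alpha\le1$ and $\alpha\le\beta$. Together with $V(H)\ge1/2$, these imply $\alpha\ge1/2$, $\beta\in[1/2,4]$ and $\alpha/\beta\in[1/4,1]$.

Apply Lemma 1 on $[0,1/4]$ to $\Phi(z)=1-\alpha+\beta z$. With $\eta=n^{-2/3}/2048$,

$$\frac14=\int_0^1(1-H)\ge\int_0^1(\alpha-\beta z)_+\,dz+\eta=\frac{\alpha^2}{2\beta}+\eta.$$

Thus $\beta\ge2\alpha^2(1+4\eta)$, and

$$V(H)\le\alpha-\frac{\alpha^2}4-\alpha^2\eta\le\frac34-\frac\eta4.\qquad∎$$
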